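# Seriation of Tœplitz and latent position matrices: a short proof of the computational trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of reordering a noisy permuted Robinson matrix in the Tœplitz and latent position models. Berenfeld, Carpentier and Verzelen showed that a polynomial-time algorithm attains the Frobenius rate $n^{3/4}$, up to logarithms, and proved a matching bound against low-degree polynomials. We give short proofs of both results. The lower bound follows from one induction on the degree, with no cumulants and no enumeration of graphs. It holds under a weaker condition on the signal, and the argument also covers positions given by a random permutation. For the upper bound, a decomposition into level sets treats the two models together, without empirical process theory.

## 1 Introduction

### 1.1 Context and motivation

In seriation, one observes noisy similarities $Y=X+E$ between $n$ objects and looks for an ordering in which the entries of $X$ decrease away from the diagonal. Berenfeld, Carpentier and Verzelen [1] studied this problem when $X_{ij}$ depends only on the distance between two hidden positions.

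Their main result identifies $n^{3/4}$ as the computational rate. It has two halves: a risk bound for their algorithm PINES [1, Theorems 4 and 8], and a lower bound for low-degree polynomials [1, Theorem 10]. We reprove both in full. We do not revisit their information-theoretic rate $n^{1/2}$.

### 1.2 Related works

**Lower bounds through cumulants.** Schramm and Wein [12] bound the low-degree correlation by a sum of squared joint cumulants indexed by multigraphs. The proof in [1] starts from this theorem. It identifies the vanishing cumulants, splits the other multigraphs into two types, and bounds the cumulants and the number of multigraphs of each type. Related computations appear in [9, 10], and conditioning is used to simplify them in [4]. Even, Giraud and Verzelen [5] settled the case of a random permutation, left open in [1], by developing cumulant bounds under weak dependence.

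**Other approaches to lower bounds.** Sohn and Wein [13] obtain sharp thresholds from orthogonal expansions. Carpentier, Giancola, Giraud and Verzelen [3] treat seriation of random graphs by constructing an almost orthonormal basis indexed by graphs. Tsirkas, Wang and Zadik [14] relate low-degree bounds to the Franz–Parisi potential for a class of Gaussian models. Li [8] gives simple hardness arguments that are conditional on a low-degree conjecture and do not bound the low-degree risk itself.

**Seriation algorithms.** Exact recovery in the Tœplitz model is studied in [2]. Separating left from right by deleting a neighborhood in a distance graph appears in [7] and [1].

### 1.3 Contributions

1. We prove the low-degree bound of [1] from a single lemma (Lemma 8). For bandwidth $k\preceq\sqrt n$ and degree $D$, the condition $\lambda^2D^4\preceq1$ on the signal strength is relaxed to $\lambda^2D^3\preceq1$.
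2. The same induction gives the hardness regime found in [5] for the Tœplitz model.
3. We prove the two risk bounds for PINES by one argument. The key comparison of row distances becomes a statement about three intervals.

The idea of the lower bound is as follows. We show that fixing a few positions barely changes the mean of a polynomial $f(Y)$. By interpolation, this change is a weighted sum of means of the derivatives $\partial_{ij}f$, each with at most one more position fixed. These derivatives have smaller degree, so induction applies.

Interpolation and the Gaussian gradient inequality (4) are classical. Recursions that fix one more variable at each step are familiar from the Kirkwood–Salsburg equations [11] and from correlation decay [17]. We do not know of an earlier use of this combination for low-degree estimation bounds.

In the upper bound, the algorithm and the distance estimator are those of [1]. The proofs of Proposition 1, Lemma 3 and the bound on $U_i$ are condensed versions of arguments in [1]. Level sets of Robinson matrices have been used before, for instance in [6].

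### 1.4 Organization of the paper

Section 2 describes the models. Sections 3 and 4 state the upper and lower bounds, and Section 5 discusses the arguments. The proofs are in Appendices A and B, which can be read independently.

**Notation.** We write $[n]=\{1,\dots,n\}$, with $n\ge2$, and $X_i$ for the $i$-th row of $X$. The relation $a\preceq b$ means $a\le Cb$ for a numerical constant $C$. A symmetric matrix is Robinson if each row is non-increasing as one moves away from the diagonal. The set of such matrices is $\mathcal R_n$.

## 2 Statistical models

We observe $Y=X+E$, where
$$X_{ij}=\varphi(v_i-v_j).$$
The function $\varphi$ is even, non-increasing in the absolute value of its argument, and takes values in $[0,A]$, with $A\ge1$. The matrix $E$ is independent of the positions $v_i$. Its entries are independent and centered, with subgaussian norm at most $1$.

**Tœplitz model (Tœ).** The function $\varphi$ is defined on $\mathbb Z$, and $(v_i)$ is a permutation of $I=[n]$. We let $\nu$ be the counting measure.

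**Latent position model (Lat).** The function $\varphi$ is defined on $\mathbb R$, and the $v_i$ are independent and uniform on $I=[0,n]$. We let $\nu$ be the Lebesgue measure. This is the model of [1] with positions multiplied by $n$.

The loss of an ordering $\hat\pi$, which puts the object $\hat\pi(m)$ at rank $m$, is
$$\ell_2(\hat\pi)=\inf_{R\in\mathcal R_n}\big\|(X_{\hat\pi(a)\hat\pi(b)})_{a,b}-R\big\|_F .$$

## 3 Computational methods for seriation

### 3.1 The algorithm PINES

The input is a symmetric dissimilarity $\hat d$ on $[n]$, vanishing on the diagonal, and parameters $\alpha\ge1$ and $\delta,\varepsilon>0$. Set
$$\rho_1=\alpha^2\delta+(2\alpha^2+3\alpha+2)\varepsilon,\qquad\rho_2=\alpha\delta+2(1+\alpha)\varepsilon,\qquad\rho_3=\delta+\varepsilon.$$

1. Choose a maximal set of *centers* whose mutual dissimilarities exceed $\rho_1$. Assign each object $j$ to a center $c(j)$ with $\hat d(j,c(j))\le\rho_1$.
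2. For each center $i$, form the graph $G_i$ on $\{j:\hat d(i,j)>\rho_2\}$ by joining pairs with dissimilarity at most $\rho_3$. Its components partition the other centers into the *classes* of $i$.
3. Start a list with a center that has at most one class. Repeatedly append a new center for which the set already listed is a class.
4. Sort the objects by the place of their center in the list, breaking ties arbitrarily.

**Proposition 1.** Let $d$ be a pseudo-distance on a totally ordered set of $n$ objects. Assume that

- (i) $|\hat d-d|\le\varepsilon$;
- (ii) $d(i,j)\le\delta$ when $i$ and $j$ are consecutive;
- (iii) $d(i,j)\le\alpha\,d(i,l)$ when $j$ lies between $i$ and $l$.

Then PINES terminates. For $\pi$ equal to the given ordering or to its reverse, the output satisfies
$$\max_m d(\hat\pi(m),\pi(m))\le(2\alpha+1)(\rho_1+\varepsilon).$$

### 3.2 Seriation for Tœplitz matrices and latent positions

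We use the tuning of [1], namely $\alpha=\sqrt2$ and the following values.

| Model | $w$ | $\delta$ | $\varepsilon$ |
|---|---|---|---|
| (Tœ) | $A+\sqrt{n\log n}$ | $\sqrt2A$ | $C_2\big(A+\sqrt A(n\log n)^{1/4}\big)$ |
| (Lat) | $A\sqrt{n\log n}$ | $C_0A\sqrt{\log n}$ | $C_2A(n\log n)^{1/4}$ |

Let $L_i=\sum_lY_{il}$. For $i\ne j$, define
$$U_i=\max\{\langle Y_i,Y_l\rangle:\ l\ne i,\ |L_l-L_i|\le C_1w\},\qquad \hat d(i,j)^2=\big(U_i+U_j-2\langle Y_i,Y_j\rangle\big)_+ .$$
Here $C_0,C_1,C_2$ are sufficiently large numerical constants, chosen in this order. If some step is undefined, the procedure returns an arbitrary ordering.

**Theorem 2** ([1, Theorems 4 and 8]). The output of PINES satisfies
$$\mathbb E\,\ell_2(\hat\pi)\preceq\begin{cases}A\sqrt n+\sqrt A\,n^{3/4}\log^{1/4}n&\text{in (Tœ)},\\ A\,n^{3/4}\log^{1/4}n&\text{in (Lat)}.\end{cases}$$

## 4 Computational lower bound

Fix $\lambda>0$ and integers $k,D\ge1$. In this section the entries of $E$ are standard Gaussian and
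$$X_{ij}=\lambda\,\mathbf 1\{|v_i-v_j|\le k\}.$$
The positions follow (Lat), except in Theorem 6. On the scale $[0,1]$ the bandwidth is $k/n$, as in the proof of [1, Theorem 10]. Define
$$\mathrm{MMSE}_{\le D}=\inf_{\deg f\le D}\mathbb E\|f(Y)-X\|_F^2,$$
where $f$ ranges over matrix-valued polynomials. In particular, $\mathrm{MMSE}_{\le0}=\sum_{i,j}\operatorname{Var}(X_{ij})$.

The next lemma links this quantity to seriation. It is used only to interpret the lower bound.

**Lemma 3** (after [1, Lemma 9]). Given an estimator $\hat\pi$, let $\hat X_{ij}$ equal $\lambda$ if $i=j$, $\lambda/2$ if the estimated ranks of $i\neq j$ differ by at most $2k$, and $0$ otherwise. Then
$$\mathbb E\|\hat X-X\|_F^2\le\lambda^2kn+4\,\mathbb E\,\ell_2^2(\hat\pi)+\lambda^2n\sqrt{2k}.$$

**Theorem 4.** Define $r>0$ by $r^2=\lambda^2D(D+1)(D+1+32k^2/n)$. If $r<1$, then
$$\mathrm{MMSE}_{\le D}\ \ge\ \mathrm{MMSE}_{\le0}-4\lambda^2k^2\Big(\frac r{1-r}\Big)^2.\tag{1}$$

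This implies the original statement, with its constants.

**Corollary 5** ([1, Theorem 10]). Let $r_0=2\lambda^2(D+1)^4$. If $r_0<1$ and $(2k+1)^2\le n/2$, then
$$\mathrm{MMSE}_{\le D}\ge2\lambda^2k(n-1)-4\lambda^2k^2\Big(3+\frac{5r_0}{1-r_0}\Big).$$

Take $k$ of order $\sqrt n$, $D$ a power of $\log n$, and $\lambda$ a small multiple of $D^{-3/2}$. Then $\mathrm{MMSE}_{\le D}=(2-o(1))\lambda^2kn$. By Lemma 3, an ordering with $\mathbb E\,\ell_2^2\le\lambda^2kn/8$ would give an estimator that beats every polynomial of degree $D$. Up to logarithms, $\lambda^2kn$ is $n^{3/2}$, the square of the rate in Theorem 2. As in [1], this is evidence of optimality under the low-degree heuristic [16].

**Theorem 6.** Let $(v_i)$ be a uniform permutation of $[n]$, with $n\ge4D$. Define $r>0$ by $r^2=\lambda^2D^2(20D+128k^2/n)$. If $r<1$, then (1) holds.

## 5 Discussion

**Comparison with the original proofs.** Lemma 8 replaces the Schramm–Wein theorem, the vanishing criterion, the two cumulant bounds and the two multigraph counts of [1]. Lemma 7 replaces the differentiation and rearrangement arguments, as well as the transfer from the continuous to the discrete model. Bracketing entropy and Talagrand's inequality are not needed, because concentration is only required at the $n^2$ sampled pairs of positions.

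**Scope of the lower bound.** For off-diagonal entries, the proof of Theorem 4 only uses that $X_{ij}=W(v_i,v_j)$, where the positions are i.i.d. and $W$ is a symmetric kernel with values in $[0,\lambda]$ and $\sup_x\mathbb E\,W(x,v_1)\le2\lambda k/n$. It therefore also covers Gaussian block models. The argument loses powers of $D$, so it does not give sharp thresholds like those of [13].

## 6 Conclusion

Both halves of the $n^{3/4}$ trade-off have elementary proofs. The upper bound rests on the fact that level sets of $\varphi$ are intervals. The lower bound rests on the fact that fixing a position changes most entries of $X$ very little in mean. It would be interesting to adapt the induction to Bernoulli observations.

## A Proofs of Section 3

### A.1 Basic properties of translates

Let $\varphi_x$ be the restriction of $\varphi(\cdot-x)$ to $I$. Norms and inner products of functions on $I$ refer to $\nu$.

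**Lemma 7.** In both models, for $x,y,z\in I$:

- (a) $\|\varphi_x-\varphi_y\|_1\le2A|x-y|$;
- (b) $\big|\|\varphi_x\|_2^2-\|\varphi_y\|_2^2\big|\le2A\,\big|\|\varphi_x\|_1-\|\varphi_y\|_1\big|$;
- (c) $\|\varphi_x-\varphi_y\|_2^2\le2\|\varphi_x-\varphi_z\|_2^2$ if $y$ lies between $x$ and $z$.

*Proof.* The sets $J_s=\{\varphi>s\}$, for $0\le s\le A$, are nested symmetric intervals. The level sets of $\varphi_x$ are $B_s(x)=(x+J_s)\cap I$.

(a) Integrate $\nu(B_s(x)\triangle B_s(y))\le2|x-y|$ over $s$.

(b) The function $x\mapsto\nu(B_s(x))$ is concave on $I$ and symmetric about its midpoint. So if $x$ is at least as close to the midpoint as $y$, then $m(s)=\nu(B_s(x))-\nu(B_s(y))\ge0$ for every $s$. The two differences in (b) are $\int_0^A2s\,m(s)\,ds$ and $\int_0^Am(s)\,ds$.

(c) By reflection, assume $x\le y\le z$. For $a,b\in[0,A]$, the set $\{(s,t):b\le t<s<a\}$ has area $(a-b)_+^2/2$. Therefore
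$$\|\varphi_x-\varphi_y\|_2^2=2\iint_{0<t<s<A}\Big[\nu\big(B_s(x)\setminus B_t(y)\big)+\nu\big(B_s(y)\setminus B_t(x)\big)\Big]\,ds\,dt.$$
Fix $t<s$ with $J_s\neq\emptyset$, and recall that $J_s\subset J_t$. The first set consists of the points of $B_s(x)$ to the left of $y+J_t$. It can only grow when $y$ is replaced by $z$.

The second set is $(y+J_s)\cap K$, where $K$ is the set of points of $I$ to the right of $x+J_t$. The same description holds for $z$, so it remains to show that
$$\nu((y+J_s)\cap K)\le2\,\nu((z+J_s)\cap K).$$
If $K\subset z+J_s$, this is clear. If $\max I\notin z+J_s$, translation by $z-y$ maps the left-hand set into the right-hand one. In the remaining case, $K$ has a point to the left of $z+J_s$. It then contains $\{u\in z+J_s:u\le z\}$, whose measure is at least $\nu(J_s)/2$. ∎

### A.2 Proof of Proposition 1

Label the objects $1,\dots,n$ in the given order, and fix a center $i$. If $j<i$ is a center and $a\le j$, then (i) and (iii) give
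$$\hat d(i,a)>(\rho_1-\varepsilon)/\alpha-\varepsilon>\rho_2 .$$
By (i) and (ii), $1,2,\dots,j$ is therefore a path in $G_i$. So the centers to the left of $i$ are connected, and likewise those to its right. The object $i$ is not a vertex of $G_i$. No edge joins $a<i$ to $b>i$, since this would give $\hat d(a,i)\le\alpha(\rho_3+\varepsilon)+\varepsilon<\rho_2$.

The classes of $i$ are thus the centers to its left and the centers to its right, when these sets are non-empty. Hence Step 3 starts at an extreme center and lists all centers monotonically. After reversing the labels if necessary, the list is increasing.

Let $j=\hat\pi(m)$, and suppose $c(j)\le m$. Some $l\ge m$ is among the first $m$ objects of the output, so $c(l)\le c(j)\le m\le l$. By (iii), both $c(j)$ and $m$ are within distance $\alpha(\rho_1+\varepsilon)$ of $c(l)$. Since $d(j,c(j))\le\rho_1+\varepsilon$, the triangle inequality gives the bound. If $c(j)>m$, use the last $n-m+1$ objects instead. ∎

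### A.3 Proof of Theorem 2

Set $F_i=\varphi_{v_i}$ and $d(i,j)=\|F_i-F_j\|_2$.

**Concentration.** Bernstein's inequality [15, Theorem 2.8.1] implies the following. A sum of at most $n$ independent centered variables with subexponential norms at most $b$ has absolute value $\preceq b\sqrt{n\log n}$, with probability at least $1-2n^{-3}$.

Apply it conditionally on the positions to $L_i-\sum_lX_{il}$, with $b\preceq1$, and to $\langle Y_i,Y_j\rangle-\langle X_i,X_j\rangle$ for $i\ne j$, with $b\preceq A$. In (Tœ), the sums
$$\sum_lX_{il},\qquad\sum_lX_{il}X_{jl},\qquad\sum_l(X_{il}-X_{jl})^2$$
equal $\|F_i\|_1$, $\langle F_i,F_j\rangle$ and $d(i,j)^2$. In (Lat), condition on $v_i,v_j$. The terms with $l\notin\{i,j\}$ are then independent and bounded by $A$, $A^2$ and $A^2$ respectively. Their means are these three quantities divided by $n$, so the same inequality applies.

By a union bound, with probability at least $1-C/n$, for all $i\neq j$,
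$$\big|L_i-\|F_i\|_1\big|\preceq w,\qquad\big|\langle Y_i,Y_j\rangle-\langle F_i,F_j\rangle\big|+\big|\|X_i-X_j\|_2^2-d(i,j)^2\big|\preceq Aw.\tag{2}$$
Consecutive positions are at most $g$ apart, with $g=1$ in (Tœ) and $g=4\log n$ in (Lat). In (Lat), this fails with probability at most $n(1-g/n)_+^{n-1}\le1/n$. We work on the event where (2) and this spacing bound hold.

**The assumptions of Proposition 1.** Order the objects by position. Lemma 7(c) gives (iii). For consecutive objects, Lemma 7(a) gives $d(i,j)^2\le A\|F_i-F_j\|_1\le2A^2g\le\delta^2$, which is (ii).

For (i), fix $i$. An object $j$ consecutive to $i$ has $\|F_i-F_j\|_1\le2Ag\preceq w$. It is therefore admissible in the definition of $U_i$ when $C_1$ is large, and it satisfies $\langle F_i,F_j\rangle\ge\|F_i\|_2^2-CAw$. Conversely, by (2) and Lemma 7(b), every admissible $j$ satisfies
$$\langle F_i,F_j\rangle\le\tfrac12\big(\|F_i\|_2^2+\|F_j\|_2^2\big)\le\|F_i\|_2^2+CAw .$$
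Thus $|U_i-\|F_i\|_2^2|\preceq Aw$. It follows that $|\hat d-d|^2\le|\hat d^2-d^2|\preceq Aw$, which gives (i) when $C_2$ is large.

**The risk.** Since $\delta\preceq\varepsilon$, Proposition 1 and (2) give $\|X_{\hat\pi(m)}-X_{\pi(m)}\|_2\preceq\varepsilon$ for all $m$. The matrix $X$ is Robinson when ordered by $\pi$. Passing from $\pi$ to $\hat\pi$, first in the rows and then in the columns, we get
$$\ell_2(\hat\pi)\le2\Big(\sum_m\|X_{\hat\pi(m)}-X_{\pi(m)}\|_2^2\Big)^{1/2}\preceq\sqrt n\,\varepsilon.\tag{3}$$
Outside the event, $\ell_2(\hat\pi)\le\|X\|_F\le An$. This adds at most $CA$ to the expectation. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4

For a real polynomial $f$, write $\|f\|_Y^2=\mathbb Ef(Y)^2$. This norm always refers to the unconditional law of $Y$. If $\deg f\le D$, then
$$\sum_{i,j}\|\partial_{ij}f\|_Y^2\le D\,\|f\|_Y^2.\tag{4}$$
Indeed, fix $X$ and expand $f(X+\cdot)=\sum_{|\beta|\le D}c_\beta h_\beta$ in orthonormal Hermite polynomials. In one variable, $h_m'=\sqrt m\,h_{m-1}$. Conditionally on $X$, the two sides of (4) are therefore $\sum|\beta|c_\beta^2$ and $D\sum c_\beta^2$. Now average over $X$.

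**Matrices with some positions fixed.** For $S\subset[n]$, let $\mathcal Z_S$ be the set of random matrices $Z$ with entries in $[0,\lambda]$ such that

- $Z_{ij}=X_{ij}$ for $i,j\notin S$;
- $Z_{ij}$ is deterministic for $i,j\in S$;
- for $i\in S$ and $j\notin S$, the entries $Z_{ij}$ and $Z_{ji}$ are functions of $v_j$ with mean at most $2\lambda k/n$.

This set is convex and has two further properties.

**(P1)** Fixing the value of $v_j$, for $j\notin S$, turns a member of $\mathcal Z_S$ into a member of $\mathcal Z_{S\cup\{j\}}$. This holds because the positions are independent and $\mathbb P(|v_l-u|\le k)\le2k/n$ for every $u$. In particular, $X$ belongs to $\mathcal Z_S$ conditionally on $(v_i)_{i\in S}$.

**(P2)** If $Z,Z'\in\mathcal Z_S$ and $s=|S|\le D+1$, then
$$\sum_{i,j}\big(\mathbb E|Z_{ij}-Z'_{ij}|\big)^2\le\lambda^2s^2+2sn\Big(\frac{4\lambda k}n\Big)^2\le\frac{r^2}D .$$

**Lemma 8.** Let $0\le q\le D$, $|S|\le D-q+2$ and $Z\in\mathcal Z_S$. Every polynomial $f$ of degree at most $q$ satisfies
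$$\big|\mathbb Ef(Z+E)-\mathbb Ef(Y)\big|\le\frac r{1-r}\,\|f\|_Y .$$

*Proof.* We use induction on $q$. The case $q=0$ is trivial. Let $q\ge1$, so that $|S|\le D+1$. Take any $Z'\in\mathcal Z_S$, and put $\Delta=Z-Z'$ and $Z^t=Z'+t\Delta\in\mathcal Z_S$ for $t\in[0,1]$. Then
$$\mathbb Ef(Z+E)-\mathbb Ef(Z'+E)=\int_0^1\sum_{i,j}\mathbb E\big[\Delta_{ij}\,\partial_{ij}f(Z^t+E)\big]\,dt .$$
Only pairs with $i\in S$ or $j\in S$ contribute. For such a pair, condition on the position of the index outside $S$, if there is one. This determines $\Delta_{ij}$. By (P1), it turns $Z^t$ into a member of $\mathcal Z_{S\cup\{i,j\}}$, and $|S\cup\{i,j\}|\le|S|+1$.

Since $\partial_{ij}f$ has degree at most $q-1$, the induction hypothesis applies. The conditional mean of $\partial_{ij}f(Z^t+E)$ thus has absolute value at most
$$|\mathbb E\,\partial_{ij}f(Y)|+\frac r{1-r}\|\partial_{ij}f\|_Y\le\frac{\|\partial_{ij}f\|_Y}{1-r}.$$
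By the Cauchy–Schwarz inequality, (P2) and (4),
$$\big|\mathbb Ef(Z+E)-\mathbb Ef(Z'+E)\big|\le\frac1{1-r}\sum_{i,j}\mathbb E|\Delta_{ij}|\;\|\partial_{ij}f\|_Y\le\frac r{1-r}\|f\|_Y .$$
Finally, let $Z'$ be $X$ with $(v_i)_{i\in S}$ fixed, and average over these positions. ∎

To prove the theorem, let $x=X_{12}$, so that $x\ge0$ and $\mathbb Ex\le2\lambda k/n$. Let $\deg f\le D$ and $\bar f=f-\mathbb Ef(Y)$. Lemma 8 with $S=\{1,2\}$ and $q=D$ gives
$$\operatorname{Cov}(x,f(Y))=\mathbb E\Big[x\,\mathbb E[\bar f(Y)\mid v_1,v_2]\Big]\le b\,\|\bar f\|_Y,\qquad b=\frac{2\lambda k}n\cdot\frac r{1-r}.$$
Hence
$$\mathbb E(f(Y)-x)^2\ge\operatorname{Var}(x)-2b\|\bar f\|_Y+\|\bar f\|_Y^2\ge\operatorname{Var}(x)-b^2 .$$
The same bound holds for every off-diagonal entry, and the diagonal of $X$ is constant. Summing gives (1). ∎

### B.2 Proof of Corollary 5

With $p=\mathbb P(X_{12}=\lambda)=2k/n-k^2/n^2$, we have
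$$\mathrm{MMSE}_{\le0}=\lambda^2n(n-1)(p-p^2)\ge2\lambda^2k(n-1)-5\lambda^2k^2.$$
The assumption on $k$ gives $32k^2/n\le4$. Also,
$$3(D+1)^3-4D(D+5)=(D-1)(3D-1)(D+3)\ge0.$$
Therefore $r^2\le\lambda^2D(D+1)(D+5)\le3r_0/8$. In particular $r<5/8$, and so $r^2/(1-r)^2\le8r_0/3$. Theorem 4 yields
$$\mathrm{MMSE}_{\le D}\ge2\lambda^2k(n-1)-4\lambda^2k^2\Big(\frac54+\frac{8r_0}3\Big),$$
which is stronger than the claim. ∎

### B.3 Proof of Theorem 6

We repeat the argument with different sets $\mathcal Z_S$. Put $s=|S|$ and $m=n-s$. For $j\notin S$, let $\tau_j\in[m]$ be the rank of $v_j$ among $(v_l)_{l\notin S}$. Then $\tau$ is a uniform bijection, independent of $(v_i)_{i\in S}$.

Let $\mathcal Z_S$ be the convex set of random matrices $Z$, with entries in $[0,\lambda]$ and diagonal $\lambda$, such that

- $Z_{ij}$ is a function of $(\tau_l)_{l\in\{i,j\}\setminus S}$;
- for $i,j\notin S$, the entry $Z_{ij}$ is $\lambda$ if $|\tau_i-\tau_j|\le k-s$, and $0$ if $|\tau_i-\tau_j|>k$;
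- for $i\in S$ and $j\notin S$, the sum of $Z_{ij}$ over the $m$ values of $\tau_j$ is at most $2\lambda k$, and likewise for $Z_{ji}$.

Conditionally on $(v_i)_{i\in S}$, the matrix $X$ belongs to $\mathcal Z_S$, because $0\le|v_i-v_j|-|\tau_i-\tau_j|\le s$ for $i,j\notin S$.

Now fix $\tau_j=u$. The ranks $\tau'$ outside $S\cup\{j\}$ remain uniform, and $\tau_l=\tau'_l+\mathbf 1\{\tau'_l\ge u\}$. Each distance between ranks drops by $0$ or $1$, so the first two conditions hold for $S\cup\{j\}$. The third persists for the indices of $S$, and for $j$ it follows from the second. Thus (P1) holds with $\tau_j$ in place of $v_j$.

For distinct $i,j\notin S$, two members of $\mathcal Z_S$ can differ at $(i,j)$ only if $k-s<|\tau_i-\tau_j|\le k$. This has probability at most $2s/m$. For $s\le2D$ we have $m\ge n/2$, so
$$\sum_{i,j}\big(\mathbb E|Z_{ij}-Z'_{ij}|\big)^2\le\lambda^2s^2+2sm\Big(\frac{4\lambda k}m\Big)^2+m^2\Big(\frac{2\lambda s}m\Big)^2\le\lambda^2\Big(5s^2+\frac{64sk^2}n\Big)\le\frac{r^2}D .$$
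This replaces (P2).

In the proof of Lemma 8, all pairs $(i,j)$ may now contribute, and each step fixes up to two ranks. The proof applies with the hypothesis $|S|\le2(D-q)+2$. The deduction of (1) is unchanged, since again $\mathbb EX_{12}\le2\lambda k/n$. ∎

### B.4 Proof of Lemma 3

Label the objects by their estimated ranks, and take $R\in\mathcal R_n$. For each $i$, set
$$T_i=\{j\ne i:X_{ij}=\lambda\},\qquad T'_i=\{j\ne i:R_{ij}\ge\lambda/2\},\qquad W_i=\{j:0<|i-j|\le2k\}.$$
Then $\lambda^2|T_i\triangle T_i'|\le4\|X_i-R_i\|_2^2$ and $\|\hat X_i-X_i\|_2^2\le\lambda^2k+\lambda^2|T_i\setminus W_i|$.

Since $R$ is Robinson, either $T'_i\subset W_i$ or $T_i'$ contains $2k$ points of $W_i$. In both cases,
$$|T_i\setminus W_i|\le|T_i\triangle T_i'|+(|T_i|-2k)_+ .$$
Summing over $i$ and taking the infimum over $R$ gives
$$\|\hat X-X\|_F^2\le\lambda^2kn+4\ell_2^2(\hat\pi)+\lambda^2\sum_i(|T_i|-2k)_+ .$$
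The last sum does not depend on the labeling. In the original labeling, $|T_i|$ is binomial given $v_i$, with mean and variance at most $2k$. Each term therefore has expectation at most $\sqrt{2k}$. ∎
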